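\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{\big\lVert#1\big\rVert_{\E}}
\newcommand{\hpsi}{\hat{\psi}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\mxphi}{\varphi_{\max}}

\title{A Short Proof of the Convergence Rate\\ of the Double-Basis Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distribution to real regression, one predicts a response $f(P)$ from about
$n$ draws of $P$, after training on $N$ labeled sample sets. Oliva, Neiswanger,
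P\'oczos, Schneider and Xing bounded the risk of their Double-Basis estimator
for this task by $O(n^{-1/(2+\gamma^{-1})})+O(n\log(n)\log(N)/N)$, where
$\gamma$ measures the smoothness of the inputs. Their proof relies on two
uniform convergence theorems. We give a short, self-contained proof from
variance calculations and one orthogonal projection. It needs no covering
number, exponential inequality or matrix inverse. It also squares the first
term of the rate and removes $\log(N)$ from the second.
\end{abstract}

\section{Introduction}
The input to a learning problem is often a population rather than a vector, and
the population is seen only through a sample. In distribution to real
regression (DRR), distributions $P_1,\ldots,P_N$ are drawn independently from a
measure $\Phi$ on a class $\calI$, and one observes the pairs $(\calX_i,Y_i)$,
where
\[
\calX_i=\{X_{i1},\ldots,X_{in_i}\},\qquad X_{ij}\overset{iid}{\sim}P_i,\qquad
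Y_i=f(P_i)+\epsilon_i .
\]
Given a sample set $\calX_0$ from a new $P_0\sim\Phi$, the task is to estimate
$f(P_0)$. Conditionally on all the distributions and sample sets, the noise
terms are independent and centered, with variance at most $\sigma_\epsilon^2$.

The Double-Basis estimator of Oliva et al.~\cite{oliva} expands each sample set
in an orthonormal basis, passes the coefficients through random cosine
features, and fits ordinary least squares (OLS). The cost of a prediction then
does not grow with $N$. The main theorem of \cite{oliva} bounds the risk of
this prediction after truncation. The difficulty is that OLS is unregularized
and the feature matrix may be arbitrarily ill-conditioned, so a good fit on the
training inputs need not carry over to the query.

We handle this with one deterministic inequality, \eqref{eq:key} below. It says
that the truncated prediction is as accurate as an OLS fit that has also been
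given the true value $f(P_0)$, up to a constant times the leverage of the
query. Leverages sum to at most the number of features, whatever the
conditioning, so by symmetry the query's leverage is small on average.

\section{Related Work}
P\'oczos et al.~\cite{poczos} obtained rates for DRR with a kernel smoother.
Ridge regression on mean embeddings is analyzed in \cite{szabo}, and with
random features in \cite{wang}. These results concern other estimators. The
Double-Basis estimator was extended to functional responses in \cite{f2f}, with
a bound built from the same two terms as in \cite{oliva}.

The proof in \cite{oliva} has three parts besides density estimation. It
analyzes the best population linear predictor through a Moore--Penrose inverse.
It approximates the kernel uniformly over a ball by \cite[Claim~1]{rr07}. It
then passes to the fitted predictor by \cite[Theorem~11.3]{gkkw}. Both cited
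results rest on covering and concentration arguments. None of the three parts
is used here.

The closest work to ours is that of Mourtada, Va\v{s}kevi\v{c}ius and
Zhivotovskiy \cite[Theorem~1]{mvz}, which builds on Forster and
Warmuth~\cite{fw}. They show that minimum-norm OLS in dimension $D$, truncated
at a level $m$ with $\E[Y^2\mid X]\le m^2$, has expected excess risk at most
$8m^2D/(N+1)$. The idea of adjoining the query and averaging leverages comes
from these papers, and the removal of $\log(N)$ for truncated OLS is due to
\cite{mvz}. Adapting their proof to the truncation level of \cite{oliva} and
combining it with \cite{rr08} is the shortest route we know from the existing
literature, and it would also give our sharper rate. Their proof defines
leverages by pseudo-inverses, verifies a leave-one-out formula by a separate
computation, and bounds a difference of squared losses against noisy responses.
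One must then convert excess risk into error against $f(P_0)$. We bound that
error directly, giving up their exact oracle inequality, which is not needed
here. Truncation is then handled by the fact that a minimum is at most a convex
combination.

The remaining ideas are classical. Filling in a missing response by its own
prediction is the device behind the leaving-out-one lemma of Craven and
Wahba~\cite{cw}. Approximating only the target function by random features, in
mean square, is Maurey's sampling argument as used by Rahimi and
Recht~\cite{rr08}. The risk of a projection density estimate is a textbook
calculation \cite{tsybakov}, also given in \cite{oliva}. We prove each of these
in the form we need.

\section{Double-Basis Estimator}
We recall the construction of \cite{oliva}. Let $\Lambda$ be a compact interval
and $\{\varphi_\alpha\}_{\alpha\in\Z^l}$ a tensor product orthonormal basis of
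$L_2(\Lambda^l)$. For $P$ with density $p$, write
$a_\alpha(P)=\langle\varphi_\alpha,p\rangle$. Given $\nu_k,\gamma_k>0$ and a
cutoff $t\ge1$, put
\[
\kappa_\alpha^2=\sum_{k=1}^l(\nu_k|\alpha_k|)^{2\gamma_k},\qquad
M_t=\{\alpha:\kappa_\alpha\le t\},\qquad S=|M_t|,\qquad
\gamma^{-1}=\sum_{k=1}^l\gamma_k^{-1}.
\]
Each $\alpha\in M_t$ has $|\alpha_k|\le t^{1/\gamma_k}/\nu_k$, so
$S=O(t^{\gamma^{-1}})$. The first basis turns $\calX_i$ into a vector
$\hat a_i\in\R^S$ and a density estimate $\tp_i$:
\[
\hat a_{i\alpha}=\frac1{n_i}\sum_{j=1}^{n_i}\varphi_\alpha(X_{ij}),\qquad
\tp_i=\sum_{\alpha\in M_t}\hat a_{i\alpha}\varphi_\alpha .
\]
The second basis consists of the random features of \cite{rr07}. Draw
$\omega_k\sim\mathcal N(0,\sigma^{-2}I_S)$ and $b_k\sim\mathrm{Unif}[0,2\pi]$,
independently of each other and of everything else, and set
\[
z(x)=\sqrt{2/D}\,\big(\cos(\omega_k^Tx+b_k)\big)_{k=1}^D,\qquad
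Z_i=z(\hat a_i),\qquad
\hpsi\in\argmin_{\beta\in\R^D}\sum_{i=1}^N(Y_i-\beta^TZ_i)^2 .
\]
Any measurable choice of minimizer is allowed. The prediction is
$T_B(\hpsi^TZ_0)$, where $T_B(y)$ is the point of $[-B,B]$ nearest to $y$.

\section{Theory}
\subsection{Assumptions}
We work in the setting of \cite{oliva}.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item \emph{Sobolev inputs.} Every $P\in\calI$ has a density in
$L_2(\Lambda^l)$ with $\sum_\alpha\kappa_\alpha^2a_\alpha(P)^2\le A$. The basis
satisfies $\mxphi=\sup_\alpha\norm{\varphi_\alpha}_\infty<\infty$.
\item \emph{Kernel mapping.} With $K_\sigma(r)=e^{-r^2/(2\sigma^2)}$,
\[
f(P)=f(p)=\sum_{j=1}^\infty\theta_jK_\sigma(\norm{g_j-p}_2),\qquad
\norm{\theta}_1\le B,\quad g_j\in L_2(\Lambda^l).
\]
\item \emph{Sample sets.} Every $n_i$ is at least $n$, and the pairs
$(P_i,\calX_i)$, $0\le i\le N$, are exchangeable.
\end{enumerate}
The bound on the basis is used in the appendix of \cite{oliva}. That paper also
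requires the $g_j$ to lie in $\calI$, which we do not need. It assumes
$n_i\asymp n$, which gives $n_i\ge n$ after rescaling $n$. Its appeal to
\cite[Theorem~11.3]{gkkw} requires the training and query instances to be
i.i.d. We state this implicit hypothesis in A.3 and weaken it. Thus the sizes
may be equal, or i.i.d., or any fixed list in random order. The Appendix
discusses lists in a fixed order.

\subsection{Convergence Rate}
Let $\E$ average over the training data and the query with the features held
fixed, and write $\rms{U}=(\E U^2)^{1/2}$. Let $\E_z$ average over the
features. Put $\eta^2=\mxphi^2S/n+A/t^2$.

\begin{theorem}\label{thm:main}
Assume A.1--A.3 and fix $\delta\in(0,1)$. With probability at least $1-\delta$
over the features,
\begin{equation}\label{eq:main}
\rms{T_B(\hpsi^TZ_0)-f(P_0)}\le
\frac{B\eta}{\sigma}+\frac{2B}{\sqrt{\delta D}}
+(2B+\sigma_\epsilon)\sqrt{\frac{D}{N+1}} .
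\end{equation}
In particular, for the choices $t\asymp n^{1/(2+\gamma^{-1})}$ and
$D\asymp n\log(n)$ made in \cite{oliva},
\begin{equation}\label{eq:rate}
\E\Big[\big(T_B(\hpsi^TZ_0)-f(P_0)\big)^2\Big]
=O\big(n^{-2/(2+\gamma^{-1})}\big)+O\Big(\frac{n\log(n)}{N}\Big).
\end{equation}
\end{theorem}

This implies the bound $O(n^{-1/(2+\gamma^{-1})})+O(n\log(n)\log(N)/N)$ of
\cite[Theorem~4.1]{oliva}. The proof has two steps. We write down one good
weight vector, and then show that truncated OLS competes with every weight
vector.

\begin{lemma}\label{lem:approx}
There is a $\psi\in\R^D$, not depending on the training data or the query, such
that with probability at least $1-\delta$ over the features,
\[
\rms{\psi^TZ_0-f(P_0)}\le\frac{B\eta}{\sigma}+\frac{2B}{\sqrt{\delta D}} .
\]
\end{lemma}

\begin{proof}
Given $P_0$ and $n_0$, each $\hat a_{0\alpha}$ has mean $a_\alpha(P_0)$ and
variance at most $\mxphi^2/n$. By A.1,
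$\sum_{\alpha\notin M_t}a_\alpha(P_0)^2\le A/t^2$. Hence
$\E\norm{\tp_0-p_0}_2^2\le\eta^2$. As $|K_\sigma'|\le1/\sigma$, the formula in
A.2 defines a $(B/\sigma)$-Lipschitz function on all of $L_2(\Lambda^l)$, so
\begin{equation}\label{eq:bias}
\rms{f(\tp_0)-f(P_0)}\le B\eta/\sigma .
\end{equation}

Let $\bar g_j$ be the projection of $g_j$ onto the span of
$\{\varphi_\alpha\}_{\alpha\in M_t}$, with coefficient vector $v_j\in\R^S$. Set
\[
\theta_j'=\theta_jK_\sigma(\norm{g_j-\bar g_j}_2),\qquad
\psi=\sum_j\theta_j'\,z(v_j).
\]
For fixed $\calX_0$, the number $\psi^TZ_0$ is the average of the $D$ i.i.d.\
variables
\[
W_k=\sum_j 2\theta_j'\cos(\omega_k^Tv_j+b_k)\cos(\omega_k^T\hat a_0+b_k),
\qquad |W_k|\le2B .
\]
Expand each product by $2\cos u\cos v=\cos(u-v)+\cos(u+v)$. The uniform phase
gives the second term mean zero, and the Gaussian characteristic function
evaluates the first:
\[
\E_zW_k=\sum_j\theta_j'K_\sigma(\norm{v_j-\hat a_0}_2)=f(\tp_0).
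\]
The last equality holds because
$\norm{g_j-\bar g_j}_2^2+\norm{v_j-\hat a_0}_2^2=\norm{g_j-\tp_0}_2^2$.
Therefore $\E_z\E(\psi^TZ_0-f(\tp_0))^2\le4B^2/D$. By Markov's inequality,
$\rms{\psi^TZ_0-f(\tp_0)}\le2B/\sqrt{\delta D}$ with probability at least
$1-\delta$. Adding \eqref{eq:bias} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:ols}
For any fixed features and any $\psi\in\R^D$,
\[
\rms{T_B(\hpsi^TZ_0)-f(P_0)}\le\rms{\psi^TZ_0-f(P_0)}
+(2B+\sigma_\epsilon)\sqrt{\frac{D}{N+1}} .
\]
\end{lemma}

\begin{proof}
Index $\R^{N+1}$ by $0,\ldots,N$. Let $H$ be the orthogonal projection onto
$V=\{(\beta^TZ_i)_{i=0}^N:\beta\in\R^D\}$, and let
$h=H_{00}=\sum_iH_{0i}^2\in[0,1]$ be the leverage of the query. Write
\[
F=(f(P_i))_{i=0}^N,\qquad \epsilon=(0,\epsilon_1,\ldots,\epsilon_N),\qquad
\Delta=\hpsi^TZ_0-F_0 .
\]
Fill in the missing response by its prediction, to get the vector
\[
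u=(\hpsi^TZ_0,Y_1,\ldots,Y_N)=F+\epsilon+(\Delta,0,\ldots,0).
\]
The point of $V$ nearest to $u$ is given by $\beta=\hpsi$, since this choice is
exact in coordinate $0$ and minimizes the squared error over the others. So
$(Hu)_0=u_0$, that is,
\[
(1-h)\Delta=(HF-F)_0+(H\epsilon)_0 .
\]
As $|F_0|\le B$, the error after truncation is at most $|\Delta|$ and at most
$2B$. Hence
\begin{equation}\label{eq:key}
|T_B(\hpsi^TZ_0)-F_0|\le(1-h)|\Delta|+2Bh
=\big|(HF-F)_0+(H\epsilon)_0\big|+2Bh .
\end{equation}

Permuting the $N+1$ instances permutes the entries of $F$ and the rows and
columns of $H$. By exchangeability, coordinate $0$ may therefore be replaced in
expectation by the average over all coordinates. Since $HF$ is the point of $V$
nearest to $F$, and $\tr H=\dim V\le D$, this gives
\begin{align*}
\E(HF-F)_0^2&=\frac{\E\norm{HF-F}_2^2}{N+1}
\le\frac{\sum_{i=0}^N\E(\psi^TZ_i-F_i)^2}{N+1}=\E(\psi^TZ_0-F_0)^2,\\
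\E h^2&\le\E h=\frac{\E\tr H}{N+1}\le\frac{D}{N+1}.
\end{align*}
Conditioning on the inputs, which determine $H$, we also have
\[
\E(H\epsilon)_0^2\le\sigma_\epsilon^2\,\E\sum_iH_{0i}^2
=\sigma_\epsilon^2\,\E h\le\frac{\sigma_\epsilon^2D}{N+1}.
\]
The lemma follows from \eqref{eq:key} and the triangle inequality for
$\rms{\cdot}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:ols}, applied to the $\psi$ of Lemma~\ref{lem:approx}, gives
\eqref{eq:main}. For the stated $t$ and $D$, both
$\eta^2=O(t^{\gamma^{-1}}/n+t^{-2})$ and $1/(\delta D)$ are
$O(n^{-2/(2+\gamma^{-1})})$. Squaring \eqref{eq:main} gives \eqref{eq:rate}.
\end{proof}

\section{Conclusion}
The convergence rate of the Double-Basis estimator follows from two facts. An
explicit linear combination of the random features is unbiased for $f(\tp_0)$,
and truncation limits the cost of extrapolating to $2B$ times the leverage of
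the query. The resulting bound has explicit constants, holds for every $D$, and
allows singular designs. It also shows that $D\asymp n^{2/(2+\gamma^{-1})}$
features already suffice for \eqref{eq:rate}.

\section*{Appendix}
Neither remark below is needed for Theorem~\ref{thm:main}.

\subsubsection*{Details on the Confidence Level}
Like \cite{oliva}, we treat $\delta$ as fixed. If $\delta$ is to shrink quickly
with $n$, one can replace Markov's inequality as in \cite{rr08}. McDiarmid's
inequality \cite{mcd} concerns a function of $D$ independent variables that
moves by at most $c$ when any one of them is changed. Such a function exceeds
its mean by more than $c\sqrt{D\log(1/\delta)/2}$ with probability at most
$\delta$. As a function of the pairs $(\omega_k,b_k)$, the quantity
$\rms{\psi^TZ_0-f(\tp_0)}$ has $c=4B/D$ and mean at most $2B/\sqrt D$. So
$1/\sqrt\delta$ in \eqref{eq:main} may be replaced by
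$1+\sqrt{2\log(1/\delta)}$.

\subsubsection*{Details on Sample Set Sizes}
Suppose the instances are independent with arbitrary nonrandom sizes
$n_i\ge n$. Then neither A.3 nor the i.i.d.\ hypothesis of
\cite[Theorem~11.3]{gkkw} need hold. Let $m$ be the number of
$i\in\{0,\ldots,N\}$ with $n_i=n_0$. Averaging over just these $m$ coordinates
in the proof of Lemma~\ref{lem:ols} gives
\[
\E h\le\frac Dm,\qquad
\E(HF-F)_0^2\le\frac{N+1}{m}\,\E(\psi^TZ_I-F_I)^2,
\]
where $I$ is an independent uniform index in $\{0,\ldots,N\}$.
Lemma~\ref{lem:approx} applies unchanged to instance $I$. Hence \eqref{eq:main}
holds with its right side multiplied by $\sqrt{(N+1)/m}$, and \eqref{eq:rate}
persists whenever a fixed fraction of the training sets have the size of the
query. We do not claim that rate for a query whose size is rare in training,
although keeping only the first $n$ points of every set always restores A.3.

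\end{document}
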